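\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\eps}{\varepsilon}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Knots as Degrees of Freedom\\ for Shape-Constrained Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimators of a log-concave density and of a log-convex density ratio are piecewise log-linear. We determine the asymptotic behaviour of their number $M_n$ of knots and show that it acts as their number of degrees of freedom. If the true log-density ratio $\theta_*$ is curved, then $n^{-1/5}M_n$ converges in probability to a universal multiple of $\int p^{1/5}|\theta_*''|^{2/5}$, where $p$ is the true density. Moreover, the rescaled squared Hellinger error, the number of knots and twice the log-likelihood ratio are asymptotically in the proportion $3:4:5$. Counting knots therefore gives a ratio-consistent estimate of the estimation error. If $\theta_*$ is affine, the proportion is $1:1:1$, the number $M_n$ is asymptotically normal with mean and variance of order $\log n$, and Wilks' theorem holds with $M_n+1$ degrees of freedom. This calibrates the likelihood ratio test for tail inflation without simulation.
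\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a random sample from a distribution $P$ on the real line with density $e^{\theta_*}$ with respect to a known measure $\mu$. D\"umbgen, M\"osching and Str\"ahl (2021), cited as DMS from now on, develop one active set algorithm for the maximum likelihood estimator $\hat\theta$ in two situations.

\paragraph{Setting 1: Log-concave densities.}
Here $\mu$ is Lebesgue measure and $\theta_*$ is concave.

\paragraph{Setting 2: Tail inflation.}
Here $\mu$ is a reference distribution $P_o$ with support $\R$, and $\theta_*$ is convex. This is Setting~2A of DMS, who attribute the notion of tail inflation to McCullagh and Polson.

\medskip

In both settings $\hat\theta$ is piecewise affine, and its number $M_n$ of knots determines the dimension of the model in which the algorithm terminates. For Setting~2, DMS propose a likelihood ratio test of $P=P_o$. They obtain the null distributions of the test statistic and of $M_n$ by simulation and tabulate them separately. We show that these two quantities are tied to each other and to the estimation error, under the null hypothesis as well as away from it. With $p$ and $\hat q$ denoting the true and the fitted Lebesgue density, put
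\[
 T_n := \sum_{i=1}^n(\hat\theta-\theta_*)(X_i), \qquad
 H_n := 4n\int\bigl(\sqrt{\hat q}-\sqrt p\,\bigr)^2\,dx .
\]
Under regularity conditions, and in both settings, the proportion $H_n:M_n:2T_n$ tends to $3:4:5$ if $\theta_*$ is curved and to $1:1:1$ if $\theta_*$ is affine. In the first case we find the limit of $n^{-1/5}M_n$. In the second case we prove a central limit theorem for $M_n$ and show that $2T_n$ may be referred to $\chi^2_{M_n+1}$.

The number of pieces is well understood for monotone densities, where the estimator is the slope of a concave majorant. See Sparre Andersen (1954) and Groeneboom and Pyke (1983) for the uniform distribution, and Groeneboom (2011) for strictly decreasing densities. No such representation is available in our settings. For log-concave densities, rates for the Hellinger error are due to Doss and Wellner (2016) and Kim et al.\ (2018). D\"umbgen and Rufibach (2009) and Balabdaoui et al.\ (2009) bound the gaps between knots from above, which bounds $M_n$ from below. We are not aware of a limit theorem for $M_n$ in either setting.

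In regression with Gaussian errors, Meyer and Woodroofe (2000) identified the dimension of the fitted face as the degrees of freedom by means of Stein's identity. Bellec (2021) used the number of pieces to bound the loss up to logarithmic factors. Chi-squared tests with data-dependent degrees of freedom are known in finite-dimensional models; see Susko (2013). These ideas do not transfer to density estimation by Gaussian approximation alone, because an arbitrarily small perturbation of a piecewise affine function may create any number of knots. Approximation can only give a lower bound for $M_n$. Our main tool is a Stein-type inequality on the sample space which gives a matching upper bound in expectation. Together, the two bounds determine $M_n$.

\paragraph{Outline of the paper.}
Section~2 states the assumptions and the two main theorems. Section~3 describes how the estimator reacts when one observation is moved. In Section~4 the estimator, including its number of knots, is compared with a Gaussian cone projection. All proofs are in Section~5, and two routine matters are deferred to Appendix~A.

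\section{General considerations and main results}

\subsection{The estimator and its pieces}

Let $\xi:=-1$ in Setting~1 and $\xi:=1$ in Setting~2. In Setting~2 we assume, as DMS do, that the moment generating function of $P_o$ is finite precisely on an open interval containing $0$. Let $\hat P$ be the empirical distribution, with distribution function $\hat F$. The estimator $\hat\theta$ maximizes
\[
 L(\theta):=\int\theta\,d\hat P-\int e^\theta\,d\mu+1
\]
over all $\theta$ such that $\xi\theta$ is convex. We write $\hat Q$ for the fitted distribution and $\hat G$ for its distribution function.

We use the following facts from Sections~2.2 and 3.3 of DMS. The maximizer exists and is unique. In Setting~1 it is finite precisely on the convex hull of the data, and its knots are observations in the interior of that interval. In Setting~2 each knot lies strictly between two neighbouring observations, with at most one knot in each gap. The probability measures $\hat Q$ and $\hat P$ have the same mean, and
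\begin{equation}\label{eq:kkt}
 \xi\int(x-\tau)^+\,(\hat P-\hat Q)(dx)\ \le\ 0\quad\text{for all $\tau$, with equality at the knots.}
\end{equation}

The knots divide the support of $\hat Q$ into $M_n+1$ closed intervals, called \emph{pieces}. One-sided differentiation of \eqref{eq:kkt} shows that $\hat F(\tau-)\le\hat G(\tau)\le\hat F(\tau)$ at a knot $\tau$. Splitting any atom at a knot between the two adjacent pieces, we may thus write $\hat P=\sum_I\hat P_I$, where $\hat P_I$ lives on the piece $I$ and has mass $\hat Q(I)$. Then \eqref{eq:kkt} implies that
\begin{equation}\label{eq:piece}
 \xi\Bigl(\int v\,d\hat P_I-\int_I v\,d\hat Q\Bigr)\ \le\ 0\quad\text{for convex $v$ on $I$, with equality for affine $v$.}
\end{equation}

\subsection{Assumptions}

We assume that $p$ is continuous and positive on an open interval $\XX$ and vanishes elsewhere, and that $\theta_*$ is twice continuously differentiable on $\XX$. With the distribution function $F$ of $P$, we identify $x\in\XX$ with $u=\log(F(x)/(1-F(x)))\in\R$. On this \emph{logit scale} put
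\[
 m(u):=F(1-F)=\frac{e^u}{(1+e^u)^2},\qquad a(u):=\frac{dx}{du}=\frac mp,\qquad r(u):=a^2|\theta_*''| ,
\]
so that $dP=m\,du$. Call $f:\R\to(0,\infty)$ \emph{tame} if $\log f$ is Lipschitz and, for some constant $C$, we have $f(u)\le Cf(t)$ whenever $t$ lies between $0$ and $u$. We always assume that $a$ is tame. We speak of the \emph{flat case} if $r\equiv0$, and of the \emph{curved case} if $r$ is tame.

If $p$ is log-concave, then $F/p$ is non-decreasing and $(1-F)/p$ is non-increasing. Hence $-F\le d\log a/du\le1-F$, and $a$ is automatically tame.

\begin{Example}[Setting 1]
Uniform and exponential distributions are flat. Elementary tail expansions show that the Gaussian, logistic and Gumbel distributions are curved. So are gamma and beta distributions with shape parameters greater than one.
\end{Example}

\begin{Example}[Setting 2]
The null hypothesis $P=P_o$ is flat for every log-concave $P_o$ with support $\R$. For $P_o=\mathcal N(0,1)$, curved examples are $\mathcal N(t,\sigma^2)$ with $\sigma>1$ and the mixtures $(1-\eps)\mathcal N(0,1)+\eps\mathcal N(t,1)$ with $0<\eps<1$ and $t\ne0$.
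\end{Example}

\subsection{The number of knots}

Let $W$ be a standard Brownian motion. For $\ell>0$ define
\[
 \kappa(\ell):=\Ex\sup\Bigl\{2\int g\,dW-\int g^2\,dx\ :\ g=0\text{ outside }[0,\ell],\ \ g(x)+x^2/2\text{ is convex on }\R\Bigr\}.
\]

\begin{Theorem}\label{thm:curved}
The limit $\kappa:=\lim_{\ell\to\infty}\kappa(\ell)/\ell$ exists in $(0,\infty)$. In the curved case of either setting,
\[
 n^{-1/5}\,(H_n,\ M_n,\ 2T_n)\ \to_p\ (3,\ 4,\ 5)\cdot\frac{\kappa}{5}\int_{\XX}p^{1/5}|\theta_*''|^{2/5}\,dx .
\]
In particular,
\[
 \int\bigl(\sqrt{\hat q}-\sqrt p\,\bigr)^2dx=\Bigl(\frac3{16}+o_p(1)\Bigr)\frac{M_n}n .
\]
\end{Theorem}

\begin{Theorem}\label{thm:flat}
Consider the flat case of either setting.

\noindent{\bf(a)} The sample may be coupled with a pair $(S_n,\tilde M_n)$ such that $S_n$ has conditional distribution $\chi^2_{\tilde M_n+1}$ given $\tilde M_n$, and
\[
 |2T_n-S_n|+|H_n-S_n|+|M_n-\tilde M_n|=o_p\bigl((\log n)^{1/3}\bigr).
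\]
{\bf(b)} There are numbers $d_n\asymp\log n$ and $\sigma_n^2\asymp\log n$ such that
\[
 \Bigl(\frac{M_n-d_n}{\sigma_n},\ \frac{2T_n-M_n-1}{\sqrt{2(M_n+1)}}\Bigr)\ \to_d\ \mathcal N_2(0,I).
\]
Consequently, the test which rejects when $2T_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{M_n+1}$ has asymptotic size $\alpha$.
\end{Theorem}

\begin{Remark}
For $P=P_o$ in Setting~2, $T_n$ is the statistic $T_{LR}$ of DMS, and their tables for $P_o=\mathcal N(0,1)$ allow a plausibility check. Mix the laws $\chi^2_{M+1}$ with their simulated frequencies of $M$. The mass of this mixture beyond twice their simulated $5\%$ critical value is about $0.055$ for $n=100$ and $0.054$ for $n=2000$.
\end{Remark}

\begin{Remark}
We have no closed form for $\kappa$. We do not treat the fluctuations of $M_n$ in the curved case, functions $\theta_*$ which are only partly affine, or the isotonic Setting~2B of DMS.
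\end{Remark}

\section{The divergence of the estimator}

This section is deterministic. For a knot $\tau$ let $\beta_\tau>0$ be the absolute change of slope of $\hat\theta$. Put $\gamma_\tau:=0$ in Setting~1 and $\gamma_\tau:=\beta_\tau/\hat q(\tau)$ in Setting~2. We write $[w]_\tau:=w(\tau+)-w(\tau-)$.

\begin{Lemma}\label{lem:Omega}
For each piece $I$ there is a unique function $w$, affine in the interior of every piece, such that $\int w\,d\hat Q=0$ and $\Omega_I(y):=\int_{(y,\infty)}w\,d\hat Q$ satisfies
\[
 [w]_\tau=-\gamma_\tau\Omega_I(\tau)\ \text{ for all knots }\tau,\qquad
 \int_{I'}\Omega_I\,dx=1_{[I'=I]}\ \text{ for all pieces }I'.
\]
On $I$, the function $w$ is non-decreasing, and $\Omega_I$ is a nonnegative concave function of $\hat G$.
\end{Lemma}

\begin{Lemma}\label{lem:derivative}
Let $n\ge3$. For Lebesgue-almost every sample $(x_1,\ldots,x_n)$ and every $x_i$ other than the smallest and the largest observation,
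\[
 -\frac{\partial\hat G(y)}{\partial x_i}\Big|_{y=x_i}\ \ge\ \sum_I\hat P_I(\{x_i\})\,\Omega_I(x_i)\ \ge\ 0 .
\]
\end{Lemma}

After division by $p(x_i)$ and summation over $i$, the piece $I$ contributes
\[
 \df_I:=\int\frac{\Omega_I}p\,d\hat P_I\ \ge\ 0 .
\]
If $\hat P_I$ were replaced with the restriction of $P$ to $I$, this would be exactly $1$. In this sense each piece carries one degree of freedom.

\section{A Gaussian counterpart}

\subsection{Notation}

Let $N:=\log n$ in the flat case and $N:=n^{1/5}$ in the curved case, and put
\[
 \lambda:=(\log N)^2,\qquad K:=N^{1/4},\qquad R:=\log(n/K),\qquad b(u):=\min\{1,(nmr^2)^{-1/5}\}.
\]
Throughout, $n$ is large and $c,C$ are positive constants not depending on $n$. The relation $y\lesssim z$ means $y\le C\lambda^Cz$. Locations and lengths $|I|$ of intervals refer to the logit scale. The words ``convex'' and ``affine'' refer to $x$. We write $g'=dg/dx$ and $\dot g=dg/du$, while $\la\cdot,\cdot\ra$ and $\|\cdot\|$ belong to $L^2(P)$. Let $V_t:=(x-x(t))^+$ for $t\ge0$ and $V_t:=(x(t)-x)^+$ for $t<0$. Tameness gives $V_t(u)\le Ca(t)|u-t|$ and $\|V_t\|\asymp a(t)m(t)^{1/2}$.

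The function $\log b$ is Lipschitz. Since $r$ is bounded, we have on $[-R-5,R+5]$
\begin{equation}\label{eq:b}
 \sqrt n\,rb^2\le(mb)^{-1/2},\qquad b\ge c(nm)^{-1/5},\qquad b\ge c/N .
\end{equation}
We partition $[-R,R]$ into $O(N)$ \emph{cells} whose lengths are comparable to the local value of $b$. The two half-lines forming $\{|u|>R\}$ are the \emph{tails}.

\paragraph{The noise.}
Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of $U_i:=F(X_i)$, with $U_{(0)}:=0$ and $U_{(n+1)}:=1$. Put
\[
 \Delta:=\max_{0\le j<k\le n+1}\sqrt{k-j}\,\Bigl|\log\frac{(n+1)(U_{(k)}-U_{(j)})}{k-j}\Bigr| ,
\]
where in the flat case only pairs with $j=0$ or $k=n+1$ are admitted. Let $A:=\xi\sqrt n(\hat F-F)$. Appendix~A.2 shows the following on $E_o:=\{\Delta\le2\lambda\}$. All observations satisfy $|u|\le\log n+3\lambda$. There are $O(K)$ of them outside $[-R+1,R-1]$, including some beyond each of $\pm(R+5)$. Moreover,
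\begin{align}
 |A(u)|&\lesssim e^{-t/2}(1+|u|-t)^{-4}&&\text{for }0\le t\le\min(|u|,\log n),\label{eq:N1}\\
 |A(u)-A(t)|&\lesssim\bigl(m(t)\max\{|u-t|,b(t)\}\bigr)^{1/2}&&\text{for }|t|\le R+5,\ |u-t|\le1 .\label{eq:N2}
\end{align}

Fix $\eta\asymp N^{-20}$ such that $R/\eta$ is an integer. Let $B$ be a Brownian bridge composed with $F$, coupled with $A$ as in Koml\'os et al.\ (1975). Thus $\Pr(\sqrt n\sup|A-B|>C\log n+t)\le Ce^{-ct}$. The process $O:=B/\sqrt m$ is a stationary Ornstein--Uhlenbeck process in $u$. Let $\tilde E$ be the event that $|O(u)|\le\lambda(1+(|u|-\log n)^+)$ for all $u$, and $|O(u)-O(t)|\le\lambda\max(|u-t|,\eta)^{1/2}$ for $|u|,|t|\le\log n$. On $\tilde E$, the process $B$ satisfies \eqref{eq:N1} and \eqref{eq:N2}, the latter even with $\eta$ in place of $b(t)$. Finally let
\[
 E:=\{\Delta\le\lambda\}\cap\tilde E\cap\{\sup|A-B|\le n^{-1/2}\log^2n\}.
\]
By Appendix~A.2 and standard Gaussian bounds, $\Pr(E^c)=O(N^{-k})$ for every $k$. We write $\nu(g):=\int g\,dA$ and $Z(g):=\int g\,dB$, the latter being defined by partial integration.

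\paragraph{The two estimators.}
On $[-R,R]$ put
\[
 g_*:=\xi\sqrt n\,\theta_*,\qquad\hat g:=\xi\sqrt n(\hat\theta-\theta_*),
\]
and extend both functions affinely to the tails, without kinks at $\pm R$. Let $\CC$ be the cone of convex, piecewise affine functions whose knots lie on the grid $\eta\mathbb Z\cap[-R,R]$. For $s\in[1/2,2]$ let $\tilde g_s$ maximize
\[
 \Lambda_s(g):=2sZ(g)-\|g\|^2\qquad\text{over }g\in\CC-g_* .
\]
The index $s=1$ is omitted. By knots of $\tilde g$ we mean those of $\tilde g+g_*$, and $\tilde M$ is their number. The discrete measures $(\hat g+g_*)''$ and $(\tilde g+g_*)''$ are denoted by $\hat\beta$ and $\tilde\beta$.

\subsection{Comparison of the two estimators}

A locally Lipschitz function $g$ is called \emph{moderate} if it is affine on each tail and
\[
 |g|+b|\dot g|\lesssim(mb)^{-1/2}\quad\text{on }[-R,R]
\]
for both one-sided derivatives. By \eqref{eq:b}--\eqref{eq:N2} and partial integration, each cell then contributes $\lesssim1$, and each tail $\lesssim K$, to any of the integrals $\nu(g)$, $Z(g)$ and $\|g\|^2$.

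\begin{Lemma}\label{lem:apriori}
The function $\hat g$ is moderate on $E_o$, and $\tilde g_s$ is moderate on $\tilde E$.
\end{Lemma}

\begin{Lemma}\label{lem:stable}
The following statements hold on $E$.

\noindent{\bf(a)} $|H_n-\|\hat g\|^2|+|2T_n-\Lambda(\tilde g)|+\|\hat g-\tilde g\|^2\lesssim K$.

\noindent{\bf(b)} $\bigl|\|\hat g\|^2-\|\tilde g\|^2\bigr|+|\nu(\hat g)-Z(\tilde g)|$ is $\lesssim K$ in the flat case and $\lesssim\sqrt{NK}$ in the curved case.

\noindent{\bf(c)} In the flat case, $\int_{|u|\le R-\lambda}(\hat g-\tilde g)^2\,dP\le\eta$.
\end{Lemma}

Now put
\[
 (\eps,R_o):=\begin{cases}(N^{-2},\ R-\lambda)&\text{in the flat case},\\(N^{-1/40},\ R-1)&\text{in the curved case},\end{cases}
 \qquad\varsigma:=a\sqrt{mb^3}.
\]
A knot $t$ of $\tilde g$ is \emph{resolved} if no other knot is within distance $\eps b(t)$ and $\tilde\beta(\{t\})\ge\eps^3/\varsigma(t)$.

\begin{Lemma}\label{lem:resolved}
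The expected number of knots of $\tilde g$ which are unresolved or lie outside $[-R_o+1,R_o-1]$ is $\lesssim\eps^{1/2}N+K$.
\end{Lemma}

A piece $I$ of $\hat\theta$ is \emph{long} if $I\subset[-R_o,R_o]$ and $|I|\ge\eps^2\min_Ib$. Let $M'$ be the number of long pieces, and let $M''$ be the number of all other pieces contained in $[-R+1,R-1]$. The next lemma is the Stein-type inequality mentioned in the introduction.

\begin{Lemma}\label{lem:stein}
$\Ex\bigl(1_E((1-\eps)M'+cM'')\bigr)\le\Ex\bigl(1_E\,\nu(\hat g)\bigr)+C\lambda^CK$.
\end{Lemma}

\begin{Proposition}\label{prop:knots}
$\Ex(1_E|M_n-\tilde M|)$ is $\lesssim N^{1/4}$ in the flat case and $\lesssim N^{79/80}$ in the curved case.
\end{Proposition}

\section{Proofs}

\subsection{Proofs for Section 3}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Omega}]
Let $w$ be affine on each piece with $\int w\,d\hat Q=0$. Put $\Omega(y):=\int_{(y,\infty)}w\,d\hat Q$ and $\Xi:=\Omega w$. The function $\Xi$ vanishes at both ends of the support of $\hat Q$. It jumps by $\Omega(\tau)[w]_\tau$ at a knot $\tau$, and its increment along a piece $I'$ equals
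\begin{equation}\label{eq:Xi}
 w'|_{I'}\int_{I'}\Omega\,dx-\int_{I'}w^2\,d\hat Q .
\end{equation}
The lemma imposes $2M_n+2$ linear equations on as many unknowns. For a solution of the homogeneous system, all jumps and increments of $\Xi$ are nonpositive and sum to zero, so $w=0$. This proves existence and uniqueness.

Now let $\Omega=\Omega_I$, where $I$ has endpoints $\sigma<\tau$. All jumps of $\Xi$ and all its increments along other pieces are nonpositive. Hence $\Xi(\sigma+)\le0\le\Xi(\tau-)$, and if $\tau$ is a knot,
\begin{equation}\label{eq:Robin}
 \Omega(\tau)w(\tau+)\ \ge\ \int_{(\tau,\infty)}w^2\,d\hat Q .
\end{equation}
By \eqref{eq:Xi}, $w'\ge0$ on $I$. As $d\Omega/d\hat G=-w$, concavity follows. If $\Omega(\sigma)<0$, then $w(\sigma+)\ge0$. Then $\Omega$ would be non-increasing and negative on $I$, contradicting $\int_I\Omega\,dx=1$. Thus $\Omega(\sigma)\ge0$, and likewise $\Omega(\tau)\ge0$.
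\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:derivative}]
On the support of $\hat Q$ write
\begin{equation}\label{eq:param}
 \hat\theta(y)=\alpha_0+\alpha_1y+\xi\sum_k\beta_k(y-\tau_k)^+,\qquad\beta_k\ge0 .
\end{equation}
Here $\tau_k$ is the $k$-th smallest observation in Setting~1, $1<k<n$, and $\tau_k:=\hat G^{-1}(k/n)$ in Setting~2, $1\le k<n$. By Appendix~A.1, all parameters are locally Lipschitz functions of a sample without ties. So they are differentiable almost everywhere, and the derivative of $\beta_k$ vanishes almost everywhere on $\{\beta_k=0\}$. Consequently $w:=n\,\partial\hat\theta/\partial x_i$ is affine on each piece, with $\int w\,d\hat Q=0$ and
\[
 \Omega(y):=\int_{(y,\infty)}w\,d\hat Q=-n\frac{\partial\hat G(y)}{\partial x_i},\qquad
 [w]_{\tau_k}=-n\xi\beta_k\frac{\partial\tau_k}{\partial x_i}.
\]
In Setting~2, differentiating $\hat G(\tau_k)=k/n$ gives $[w]_\tau=-\gamma_\tau\Omega(\tau)$ at each knot. In Setting~1, $[w]_\tau=n\beta_\tau1_{[\tau=x_i]}$.

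Equality of the means gives $\int\Omega\,dx=1$. Next we differentiate the equality in \eqref{eq:kkt} at a knot $\tau$. In Setting~2 the motion of $\tau$ does not contribute, because $\hat F(\tau)=\hat G(\tau)$. We obtain $\int_\tau^\infty\Omega\,dx=1_{[x_i>\tau]}$ if $\tau\ne x_i$, and $\int_\tau^\infty\Omega\,dx=n(\hat F(\tau)-\hat G(\tau))$ if $\tau=x_i$. In all cases $\int_I\Omega\,dx=n\hat P_I(\{x_i\})$ for every piece $I$.

Therefore $\Omega^*:=\Omega-n\sum_I\hat P_I(\{x_i\})\Omega_I$ integrates to zero over every piece. If $x_i$ is not a knot, then $\Omega^*=0$ by uniqueness. Otherwise we are in Setting~1, and the corresponding function $w^*$ has the single jump $n\beta_{x_i}$ at $x_i$. Summing \eqref{eq:Xi} then yields $n\beta_{x_i}\Omega^*(x_i)=\int(w^*)^2\,d\hat Q\ge0$.
\end{proof}

\subsection{Proofs for Section 4}

We start with three observations.

\paragraph{Convexity.}
Suppose that $g''\ge-\sqrt n\,r/a^2$ in the sense of distributions, and let $b=b(t)$. Suppose also that each of the intervals $t+b[k,k+1]$, $k=-4,-2,1,3$, contains a point where $|g|\le y$. Monotonicity of difference quotients then gives
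\begin{equation}\label{eq:conv}
 |g|+b|\dot g|\le C\bigl(y+\sqrt n\,r(t)b^2\bigr)\quad\text{on }t+b[-1,1].
\end{equation}
One may always take $y=C(mb)^{-1/2}\|g1_{t+b[-4,4]}\|$.

\paragraph{Interpolation.}
In the curved case, let $f$ vanish on the tails, with $f+g_*$ convex and $|f|\le C\sqrt n$. Replace $f+g_*$ on $[-R,R]$ with its linear interpolant on the grid. On each unit interval the change has supremum and total variation $O(\eta\sqrt n)$. As $\eta\asymp n^{-4}$, we obtain on $\tilde E$ that
\begin{equation}\label{eq:interp}
 \Lambda_s(\tilde g_s)\ge\Lambda_s(f)-1 .
\end{equation}
For $f=0$ this also holds in the flat case, where $\CC-g_*=\CC$.

\paragraph{Gaussian identities.}
Consider the functions with mean zero in the linear span of $\CC$ and $g_*$. On this space of dimension $O(R/\eta)$ we have $Z=\la z,\cdot\ra$ with a standard Gaussian vector $z$, and $\tilde g_s+g_*$ is the projection of $g_*+sz$ onto $\CC$. Hence the second moments of all Gaussian quantities below are bounded by powers of $N$. Their expectations over $E^c$ are thus negligible, which we use without further mention.

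The map $z\mapsto\tilde g$ is Lipschitz, and almost everywhere its Jacobian is an orthogonal projection of rank $\tilde M+1$. Stein's identities of first and second order (Stein, 1981; Meyer and Woodroofe, 2000; Bellec and Zhang, 2021) give
\begin{equation}\label{eq:GS}
 \Ex Z(\tilde g)=\Ex\tilde M+1,\qquad
 \Ex\bigl(Z(\tilde g)-\tilde M-1\bigr)^2=\Ex\|\tilde g\|^2+\Ex\tilde M+1 .
\end{equation}
For a grid point $t$, the derivative of $\tilde\beta(\{t\})$ in the direction $V_t-\int V_t\,dP$ equals $1_{[\tilde\beta(\{t\})>0]}$ almost everywhere. So we also have
\begin{equation}\label{eq:GSlocal}
 \Pr(t\text{ is a knot of }\tilde g)=\Ex\bigl(\tilde\beta(\{t\})Z(V_t)\bigr).
\end{equation}

We shall use the functionals
\[
 \hat\rho(v):=\nu(v)-\la v,\psi\ra\ \ \text{with }\psi:=\xi\sqrt n(\hat q/p-1),\qquad
 \tilde\rho(v):=Z(v)-\la v,\tilde g\ra .
\]
Both vanish on affine functions. The function $\hat h(t):=\hat\rho(V_t)$ is nonpositive and vanishes at the knots of $\hat\theta$. The function $\tilde h(t):=\tilde\rho(V_t)$ is nonpositive on the grid and vanishes at the knots of $\tilde g$. Note that $d\tilde h'=dB-\tilde g\,dP$.

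\begin{proof}[\bf Proof of Lemma~\ref{lem:apriori}]
\emph{The estimator.} Let $g:=\xi\sqrt n(\hat\theta-\theta_*)$, without modification on the tails. Fix $|t|\le R$ and an interval $J\subset t+b[-4,4]$ of length $b=b(t)$. By \eqref{eq:b} and \eqref{eq:conv}, it suffices to find a point of $J$ where $|g|\lesssim(mb)^{-1/2}$. Note that $(mb)^{-1/2}\le C\sqrt nK^{-2/5}$.

Suppose that $J$ contains two knots at distance at least $b/3$. Between them, $|\int\psi\,dP|\lesssim\sqrt{mb}$ by \eqref{eq:piece} and \eqref{eq:N2}. So $|\psi|\lesssim(mb)^{-1/2}$ at some point, and the same bound holds there for $|g|$.

Otherwise some piece $I$ satisfies $|I\cap J|\ge b/3$. Let $u_o$ be the point of $I$ closest to $0$, and let $l:=\min(|I|,1)$. Choose an interval $I_o\subset I$ of length $l$ containing $u_o$, and put $y:=\max_{I_o}|g|$. On $I$ we have $g''=-\sqrt n\,r/a^2$, so a second difference shows that $\sqrt n\,r(u_o)l^2\le Cy$. Integrating $g''$ and using tameness of $a$ and $r$, we get
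\[
 |g(u)|+l|\dot g(u)|\le Cy(1+|u-u_o|)^2\quad\text{on }I .
\]
In particular, $|g|\ge y/2$ on a subinterval of $I_o$ of length $cl$. Now apply \eqref{eq:piece} to $v=-g$, and note that $g\psi\ge c|g|\min(|g|,\sqrt n)$. With \eqref{eq:N2} if $|I|\le1$, and \eqref{eq:N1} otherwise, this gives
\begin{equation}\label{eq:oneI}
 c\,l\,m(u_o)\,y\min(y,\sqrt n)\ \le\ \int_Ig\psi\,dP\ \le\ \xi\sqrt n\int_Ig\,d(\hat P_I-P)\ \lesssim\ y\sqrt{l\,m(u_o)} .
\end{equation}
Hence $y\lesssim(l\,m(u_o))^{-1/2}$. Since $m(u)\le4m(u_o)e^{-|u-u_o|}$ on $I$, it follows that $|g|\lesssim(mb)^{-1/2}$ on $I\cap J$.

\emph{The Gaussian counterpart.} We take $s=1$, since other values merely rescale $B$. Applying \eqref{eq:conv} cell by cell gives $|Z(g)|\lesssim N+\sqrt N\|g\|$ for all $g\in\CC-g_*$. By \eqref{eq:interp} with $f=0$, we get $\|\tilde g\|\lesssim\sqrt N$, and then $|\tilde g|\lesssim\sqrt{N/(mb)}$ on $[-R,R]$. The oscillation of $\tilde h'$ over two adjacent grid intervals is therefore $\lesssim\sqrt{N\eta m}$. Consequently $|\tilde h'|\lesssim\sqrt{N\eta m}$ at knots in $(-R,R)$, and $\tilde h^+\lesssim a\eta\sqrt{N\eta m}$ on $[-R,R]$. For any measure $\beta$ on $[-R,R]$ with mass $\lesssim1/\varsigma$ per cell, it follows that
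\begin{equation}\label{eq:mesh}
 \int\tilde h^+\,d\beta\lesssim N^3\eta^{3/2}=O(N^{-7}\eta).
\end{equation}
By \eqref{eq:b}, this applies to $d\beta=g_*''\,dx$.

Let $I$ be one of the intervals into which the knots in $(-R,R)$ divide $\XX$. Two partial integrations give
\[
 \int_I\tilde g^2\,dP-\int_I\tilde g\,dB=-\bigl[\tilde g\tilde h'\bigr]_{\partial I}+\int_I\tilde h\,g_*''\,dx\ \le\ 1 .
\]
Split $I$ at $\pm R$ into at most three parts. Each has length at least $\eta$. For the $k$-th part define $y,l,u_o$ as before, and put $y_k:=y\sqrt{l\,m(u_o)}$. The estimates in \eqref{eq:oneI} now give $\sum y_k^2\lesssim1+\sum y_k$, so $y_k\lesssim1$. Between two knots in $J\cap(-R,R)$, the bound on $\tilde h'$ gives $|\int\tilde g\,dP|\lesssim\sqrt{mb}$. If $J$ contains no such pair at distance at least $b/3$, it meets some part in length at least $b/6$. We conclude as before.
\end{proof}

By Lemma~\ref{lem:apriori}, the measures $\hat\beta$ and $\tilde\beta$ have mass $\lesssim1/\varsigma$ per cell on the respective events. Together with \eqref{eq:GS}, the lemma also gives $\Ex\tilde M+\Ex\|\tilde g_s\|^2\lesssim N$.

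\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
\emph{Step 1: The tails.} This step uses only $E_o$. Since $nmb^3\ge c(nm)^{2/5}$, we have $|\hat g|+|\dot{\hat g}|=o(\sqrt n)$ uniformly on $[-R,R]$, and $|\hat g|\le o(\sqrt n)(1+|u|-R)$ on the tails. We claim that
\begin{equation}\label{eq:tail}
 \int_{u>R}\bigl(1+V_R/a(R)\bigr)\,d\hat Q\lesssim K/n,\qquad
 (\hat\theta-\theta_*)^+(X_i)\lesssim1\ \text{ for observations beyond }R ,
\end{equation}
and likewise on the left.

In Setting~1, the first claim follows from $\int V_{R-1}\,d\hat Q\le\int V_{R-1}\,d\hat P$. For the second one, bounding $\hat\theta$ by its tangent at $R$ gives $\hat\theta-\theta_*\le C(1+u-R)^2$.

In Setting~2, $\hat\theta-\theta_*$ is concave on the piece straddling $R$, so it is at most $o(1)(1+u-R)$ on the part beyond $R$. On all further pieces, $\hat Q$ and $\hat P$ agree on affine functions. This proves the first claim. Further, $(\hat\theta-\theta_*)''\ge-C/a^2$. So on one of the two unit intervals adjacent to $X_i$, the function $\hat\theta-\theta_*$ is at least its value at $X_i$ minus $C$. Hence $m\,e^{\hat\theta-\theta_*}\lesssim K/n$ at $X_i$. As $m\ge ce^{-3\lambda}/n$ there, the second claim follows.

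\emph{Step 2: Quadratic expansions.} We have
\[
 n^{-1/2}\int_{-R}^R|\hat g|^3m\,du\lesssim\int_{-R}^R(nmb^3)^{-1/2}\,du\le C .
\]
Taylor's formula and \eqref{eq:tail} thus give $|H_n-\|\hat g\|^2|\lesssim K$. The function $\theta^\circ:=\theta_*+\xi\hat g/\sqrt n$ satisfies the shape constraint and equals $\hat\theta$ on $[-R,R]$. Hence $0\le n(L(\hat\theta)-L(\theta^\circ))\lesssim K$ by \eqref{eq:tail}. Since $T_n=n(L(\hat\theta)-L(\theta_*))$, expanding $L(\theta^\circ)$ yields
\begin{equation}\label{eq:Texp}
 \bigl|2T_n-2\nu(\hat g)+\|\hat g\|^2\bigr|\lesssim K .
\end{equation}

\emph{Step 3: Comparison of the optimality conditions.} For $0\le\omega\le1/4$ let
\[
 \phi(u):=(1+e^{\lambda-R}\cosh u)^{-\omega}.
\]
Let $v$ be affine on the tails, with $|v|+b|\dot v|\lesssim\phi(mb)^{-1/2}$ on $[-R,R]$. We use $(\nu-Z)(v)=-\int(A-B)\dot v\,du$, the bound $|\psi-\hat g|\le\hat g^2/\sqrt n$ on $[-R,R]$, and \eqref{eq:N1} and \eqref{eq:tail}. They show that
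\begin{equation}\label{eq:err}
 |(\nu-Z)(v)|+|\la v,\psi-\hat g\ra|\lesssim\int_{-R}^R\phi\,\min\Bigl\{1,\frac{\log^2n}{\sqrt{nmb^3}}\Bigr\}\,du+\phi(R)K .
\end{equation}
With $D:=\hat g-\tilde g$, the definitions give
\begin{equation}\label{eq:basic}
 \la v,D\ra+\hat\rho(v)-\tilde\rho(v)=(\nu-Z)(v)-\la v,\psi-\hat g\ra .
\end{equation}
If $v''=\phi\,(\hat\beta-\tilde\beta)$, then $\hat\rho(v)=-\int\phi\hat h\,d\tilde\beta\ge0$, while $\tilde\rho(v)=\int\phi\tilde h\,d\hat\beta\le o(\eta)$ by \eqref{eq:mesh}.

Take $\omega=0$ and $v=D$. The bound \eqref{eq:err} is then $\lesssim K$, so $\|D\|^2+|\tilde\rho(D)|\lesssim K$. Since $\Lambda(\hat g)-\Lambda(\tilde g)=2\tilde\rho(D)-\|D\|^2$, we get
\begin{equation}\label{eq:values}
 |\Lambda(\hat g)-\Lambda(\tilde g)|+|\nu(\hat g)-Z(\hat g)|\lesssim K .
\end{equation}
Together with \eqref{eq:Texp} this proves (a). In the curved case, (b) follows from \eqref{eq:values} and $\bigl|\|\hat g\|^2-\|\tilde g\|^2\bigr|\lesssim\sqrt N\|D\|$. In the flat case, $\hat\rho(\hat g)=\tilde\rho(\tilde g)=0$. Hence $Z(\tilde g)=\|\tilde g\|^2$, and $|Z(\hat g)-\|\hat g\|^2|\lesssim K$ by \eqref{eq:err}. Again (b) follows from \eqref{eq:values}.

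\emph{Step 4: Proof of (c).} This is an energy estimate with exponential weights, a device familiar from Agmon's work on elliptic equations. Now $b=1$. Define $v:=\phi D+f$, where $f$ vanishes at $u=0$ and
\[
 f'(x)=-2\phi'(x)D(x)+\int_{x(0)}^x\phi''D\,dy .
\]
Then $v''=\phi D''$. We have $a|\phi'|+a^2|\phi''|\le C\omega\phi$. Tameness of $a$ thus yields $|v|+|\dot v|\lesssim\phi m^{-1/2}$ on $[-R,R]$, and for all $u$,
\[
 |f(u)|\le C\omega\Bigl|\int_0^u(1+|u-t|)\,\phi(t)|D(t)|\,dt\Bigr| .
\]
For $t$ between $0$ and $u$ we have $\phi(t)m(u)/(\phi(u)m(t))\le4e^{-3|u-t|/4}$. So Young's convolution inequality, applied to $|D|\sqrt{\phi m}$, gives $|\la f,D\ra|\le C\omega\int\phi D^2\,dP$. Fix $\omega>0$ with $C\omega\le1/2$. Then \eqref{eq:err} and \eqref{eq:basic} imply that
\[
 \frac12\int\phi D^2\,dP\le\la v,D\ra\le N^3e^{-\omega\lambda}+o(\eta)=o(\eta).
\]
As $\phi\ge1/2$ for $|u|\le R-\lambda$, this proves (c).
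\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:resolved}]
On $\tilde E$ we have $|Z(V_t)|\lesssim a\sqrt m$. So by \eqref{eq:GSlocal}, a unit interval contains $\lesssim b^{-5/2}$ knots in expectation. This is $1$ in the flat case, and $O(\sqrt K)$ near $\pm R$ in the curved case. This takes care of the knots outside $[-R_o+1,R_o-1]$.

For the unresolved knots we condition on all but one Gaussian coordinate, in the spirit of the isolation lemma of Mulmuley et al.\ (1987). Fix $t_o\in[-R,R]$ and $\delta\in[\eta/5,\eps]$, and evaluate $a,b,m,\varsigma$ at $t_o$. Put
\[
 J:=t_o+\delta b[0,1],\qquad J^+:=t_o+\delta b(-1,2),\qquad J':=t_o+\delta b[2,7].
\]
Let $\varphi$ be smooth with $0\le\varphi\le\varphi_o$, equal to $\varphi_o$ on $J$ and to $0$ outside $J^+$, and with $|\varphi''|\le C\varphi_o(\delta ab)^{-2}$. Choose the constant $\varphi_o$ such that $v_o:=\varphi''/p$ has norm one. Then $\varphi_o\ge c\delta^{3/2}\varsigma$. The function $v_o$ is orthogonal to affine functions, and $\la v_o,V_t\ra=\varphi(t)$.

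Write $Z=Z^\perp+\zeta\la v_o,\cdot\ra$ with $\zeta\sim\mathcal N(0,1)$ independent of $Z^\perp$, and fix $Z^\perp$. Consider two values $\zeta_1<\zeta_2$ of $\zeta$, and mark the corresponding objects by indices $1$ and $2$. Put $f:=\tilde g_2-\tilde g_1$ and $k(t):=\la V_t,f\ra$. Then
\begin{equation}\label{eq:two}
 \tilde h_2-\tilde h_1=(\zeta_2-\zeta_1)\varphi-k,\qquad
 \|f\|^2\le(\zeta_2-\zeta_1)\int\varphi\,d(\tilde\beta_2-\tilde\beta_1)\le(\zeta_2-\zeta_1)\varphi_o\tilde\beta_2(J^+).
\end{equation}
The first inequality is the sum of the two optimality conditions. It shows that $\int\varphi\,d\tilde\beta$ is non-decreasing in $\zeta$.

Suppose that $\tilde E$ occurs for both values. We claim that
\begin{equation}\label{eq:k}
 |k|+b|\dot k|\lesssim\varsigma\|f\|\quad\text{on }t_o+b[-1,1].
\end{equation}
If $b\ge\lambda^{-C_1}$ for a large constant $C_1$, this is the Cauchy--Schwarz inequality. Otherwise $\sqrt n\,rb^2=(mb)^{-1/2}$. A moderate function in $\CC-g_*$ then has a knot in every subinterval of $[-R,R]$ near $t_o$ of length $\lambda^Cb$, by a second difference. Take two such intervals within distance $3\lambda^Cb$ of $t_o$, disjoint from each other and from $J^+$. Outside $J^+$, \eqref{eq:two} shows that $k\ge0$ at knots of $\tilde g_1$ and $k\le0$ at knots of $\tilde g_2$. Hence $k$ has a zero in both intervals. Now \eqref{eq:k} follows from $k''=pf$, Rolle's theorem and the Cauchy--Schwarz inequality.

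\emph{Close pairs.} Let $\mathcal Z$ be the set of values of $\zeta$ for which $\tilde E$ occurs and both $J$ and $J'$ contain knots. For $\zeta_1<\zeta_2$ in $\mathcal Z$, choose a knot $t_1\in J$ of $\tilde g_1$ and a knot $t_2\in J'$ of $\tilde g_2$. By \eqref{eq:two} and \eqref{eq:k},
\[
 (\zeta_2-\zeta_1)\varphi_o\le k(t_1)-k(t_2)\lesssim\delta\varsigma\|f\|\lesssim\delta\bigl((\zeta_2-\zeta_1)\varphi_o\varsigma\bigr)^{1/2}.
\]
Thus $\mathcal Z$ has diameter $\lesssim\delta^{1/2}$. By monotonicity, $J^+$ contains a knot whenever $\zeta>\inf\mathcal Z$. The Gaussian hazard rate is at most $\lambda+2$ on $(-\infty,\lambda+1]$. Therefore
\[
 \Pr(\tilde E,\text{ knots in $J$ and in }J')\lesssim\delta^{1/2}\,\Pr(\text{a knot in }J^+)+e^{-\lambda^2/2}.
\]
For each $\delta=2^{-j}\eps\ge\eta/5$, tile $[-R,R]$ by $O(N/\delta)$ intervals $J$. The sets $J^+$ have bounded overlap. A pair of consecutive knots with distance in $\delta b[5/2,5)$ triggers the last event for some $J$, and each $J$ accounts for at most one such pair. Summing over $J$ and $\delta$, we see that the expected number of knots with a neighbour within $\eps b$ is $\lesssim\eps^{1/2}\Ex\tilde M+o(1)\lesssim\eps^{1/2}N$.

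\emph{Small kinks.} Let $\delta=\eps/3$. Let $\mathcal Z$ now be the set of values for which $\tilde E$ occurs, $J$ contains a knot and $\tilde\beta(J^+)\le2\eps^3/\varsigma$. As before,
\[
 (\zeta_2-\zeta_1)\varphi_o\le k(t_1)\lesssim\bigl((\zeta_2-\zeta_1)\varphi_o\varsigma\eps^3\bigr)^{1/2},
\]
so $\mathcal Z$ has diameter $\lesssim\eps^{3/2}$. Each remaining unresolved knot triggers this event for its own interval $J$. There are $O(N/\eps)$ such intervals, so the expected number of these knots is $\lesssim\eps^{1/2}N$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stein}]
\emph{Step 1: Partial integration over the sample.} Let $\chi(u)\in[0,1]$ be smooth with $|\dot\chi|\le2$, equal to $1$ for $|u|\le R-1$ and to $0$ for $|u|\ge R$. Regard $Y:=\chi\cdot(F-\hat G)$ as a function of $F\in[0,1]$. Its derivative $Y_F$ satisfies
\[
 -Y_F=\chi\,(\hat q/p-1)-\dot\chi\,(F-\hat G)/m .
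\]
On $E_o$ we have $|Y_F|\lesssim1$ by \eqref{eq:tail}, and $\chi$ vanishes near the two extreme observations.

Let $\Upsilon:=\min\{1,(2-\Delta/\lambda)^+\}$. Consider $\Upsilon Y(U_i)$ as a function of $U_i$, with the other observations fixed and distinct. By Appendix~A.1 it is continuous, and locally Lipschitz except at finitely many points. It vanishes near $0$ and $1$. By Lemma~\ref{lem:derivative} its derivative is bounded from below. So the derivative is integrable and has integral zero. We take expectations, sum over $i$ and use Lemma~\ref{lem:derivative} once more. This gives
\begin{equation}\label{eq:Stein}
 \Ex\Bigl(\Upsilon\sum_{I\subset[-R+1,R-1]}\df_I\Bigr)\le-\Ex\Bigl(\Upsilon\sum_iY_F(U_i)\Bigr)-\Ex\sum_iY(U_i)\frac{\partial\Upsilon}{\partial U_i}.
\end{equation}

The last sum vanishes almost everywhere outside $\{\lambda<\Delta\le2\lambda\}$. On this event its modulus is at most
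\[
 \max\sqrt{k-j}\ \frac{|Y(U_{(k)})-Y(U_{(j)})|}{U_{(k)}-U_{(j)}},
\]
with the maximum over the pairs defining $\Delta$. In the curved case this is $\lesssim\sqrt n$. In the flat case it is $\lesssim\sqrt K$, because Lemma~\ref{lem:apriori} and \eqref{eq:tail} give $|Y|\lesssim\chi\sqrt{Km/n}$. In both cases it is at most $N^3$, so the last term in \eqref{eq:Stein} is $o(1)$.

Since $\int Y_F\,dP=0$, we have $-\sum_iY_F(U_i)=-n\int Y_F\,d(\hat P-P)$. The region $|u|>R-1$ contributes $\lesssim K$ to this integral and to $\nu(\hat g)$. The remaining part equals $\int_{|u|\le R-1}\psi\,dA$. Replacing $\psi$ with $\hat g$ changes it by $\lesssim(nmb)^{-1/2}$ per cell, hence by $\lesssim1$ in total. Moreover, $|\nu(\hat g)|\lesssim N$ on $E_o$, and $\Upsilon=1$ on $E$. So the right side of \eqref{eq:Stein} is at most $\Ex(1_E\nu(\hat g))+C\lambda^CK$.

\emph{Step 2: Long pieces.} We work on $E_o$, where $1/2\le\hat q/p\le2$ on $[-R,R]$. Split a piece $I\subset[-R+1,R-1]$ into intervals $J$ with $c\min(|I|,b)\le|J|\le b$. By the concavity and positivity in Lemma~\ref{lem:Omega}, the supremum and the total variation of $\Omega_I/p$ on $J$ are at most $C\int_J\Omega_I\,dx/P(J)$. Now \eqref{eq:N2} and $\int_I\Omega_I\,dx=1$ give
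\[
 |\df_I-1|\lesssim\max_I\bigl((nmb)^{-1/2}\max\{1,b/|I|\}\bigr).
\]
On $[-R_o,R_o]$ we have $(nmb)^{-1/2}\le C\eps^4$. Hence $\df_I\ge1-\eps$ for long pieces. Also $\df_I\ge1/2$ whenever $|I|\ge1$.

\emph{Step 3: The other pieces.} Let $I\subset[-R+1,R-1]$ with $|I|<1$, and suppose that a neighbouring piece has length at least $|I|/2$. We show that $\df_I\ge c$. By symmetry, let it be the right neighbour. Write $I=[\sigma,\tau]$ on the $x$-scale and $\ell:=\tau-\sigma$, and let $w$ be as in Lemma~\ref{lem:Omega}. Since $w$ is affine on $(\tau,\tau+c\ell)$, inequality \eqref{eq:Robin} gives
\[
 c\,p(\tau)\ell\,w(\tau+)^2\le\Omega_I(\tau)w(\tau+).
\]
Further, $a\beta_\tau\le1$ because $|\dot{\hat g}|=o(\sqrt n)$, whence $\gamma_\tau\le C/(p(\tau)\ell)$. It follows that $w\le w(\tau-)\le C\Omega_I(\tau)/(p(\tau)\ell)$ on $I$. Therefore $\Omega_I\le C\Omega_I(\tau)$ on $I$, which forces $\Omega_I(\tau)\ge c/\ell$. Concavity now gives $\Omega_I(x)\ge c(x-\sigma)/\ell^2$ on $I$. By the equality in \eqref{eq:piece},
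\[
 \df_I\ge\frac c{p(\tau)\ell^2}\int(x-\sigma)\,d\hat P_I=\frac c{p(\tau)\ell^2}\int_I(x-\sigma)\,d\hat Q\ge c .
\]

Finally, consider a piece $I$ counted by $M''$ with $|I|<1$, whose right neighbour $I'$ satisfies $|I'|<|I|/2$. Then $I'$ is also counted by $M''$, unless $I$ contains $-R_o$ or $I'$ contains $R-1$. By what we just proved, $\df_{I'}\ge c$. Thus at least $(M''-4)/2$ of the pieces counted by $M''$ have $\df\ge c$. The lemma follows from \eqref{eq:Stein}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:knots}]
Let $e_n$ denote the asserted bound, and work on $E$. Let $t\in[-R_o+1,R_o-1]$ be a resolved knot of $\tilde g$. Suppose that $\hat\theta$ has no knot within distance $\eps b(t)/3$ of $t$. On this neighbourhood, $\hat g-\tilde g$ is then piecewise affine with a single kink, of size at least $\eps^3/\varsigma$. So the neighbourhood contributes at least $c\eps^9$ to $\|\hat g-\tilde g\|^2$. These neighbourhoods are disjoint. By Lemma~\ref{lem:stable}, there are no such $t$ in the flat case, and there are $\lesssim\eps^{-9}K\le N^{1/2}$ of them in the curved case.

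For every other resolved knot in $[-R_o+1,R_o-1]$, select a knot of $\hat\theta$ in its neighbourhood. Successive selected knots are at least $c\eps b$ apart. Between them there is either a long piece or at least $c/\eps$ other pieces. With Lemma~\ref{lem:resolved} we obtain a random variable $\Gamma\ge0$ such that $\Ex(1_E\Gamma)\lesssim e_n$ and
\[
 \Gamma':=M'+C\eps M''+\Gamma-\tilde M\ \ge\ 0\quad\text{on }E .
\]
On the other hand, Lemma~\ref{lem:stein}, Lemma~\ref{lem:stable}(b) and \eqref{eq:GS} give
\[
 \Ex\bigl(1_E(M'+cM'')\bigr)\le\Ex(1_E\tilde M)+C\lambda^Ce_n ,
\]
where we used $\eps\,\Ex\tilde M\lesssim e_n$. Hence $\Ex\bigl(1_E(\Gamma'+(c-C\eps)M'')\bigr)\lesssim e_n$. Both summands are nonnegative, so $\Ex(1_E|M'+M''-\tilde M|)\lesssim e_n$. Only $O(K)$ observations lie outside $[-R+1,R-1]$, so the same is true of the knots, and $|M_n-M'-M''|\le CK$ on $E$.
\end{proof}

\subsection{Proofs of the main results}

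\begin{proof}[\bf Proof of Theorem~\ref{thm:curved}]
Functions admitted in $\kappa(\cdot)$ on adjacent intervals may be added, so $\kappa(\cdot)$ is superadditive. Small multiples of a smooth bump show that $\kappa(1)>0$. Let $Y_j$ be the oscillation of $W$ on $[j,j+1]$. The argument for \eqref{eq:conv} gives
\[
 \int g\,dW\le C\sum_{0\le j\le\ell}Y_j\Bigl(1+\Bigl(\int_{j-4}^{j+4}g^2\,dx\Bigr)^{1/2}\Bigr),
\]
whence $\kappa(\ell)\le C(1+\ell)$. By Fekete's lemma, $\kappa$ exists in $(0,\infty)$.

For positive constants $\sigma,q,k$, substitute $f(x)=kt^2g(x/t)$ with $t=(\sigma/(qk))^{2/5}$. This shows that
\begin{equation}\label{eq:scaling}
 \Ex\sup\Bigl\{2\sigma\!\int\!f\,dW-q\!\int\!f^2dx:\ f=0\text{ outside }[0,\ell],\ f''\ge-k\Bigr\}
 =\frac{\sigma^2}q\,\kappa\bigl(\ell\,(qk/\sigma)^{2/5}\bigr).
\end{equation}

Put $\Psi_n(s):=\Lambda_s(\tilde g_s)$ and
\[
 \mathcal I:=\int_\XX p^{1/5}|\theta_*''|^{2/5}\,dx=\int(mr^2)^{1/5}\,du\ \in(0,\infty).
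\]
We claim that
\begin{equation}\label{eq:value}
 \Ex\Psi_n(s)/N\to\kappa\,\mathcal I\,s^{8/5}\quad\text{for }s\in[1/2,2].
\end{equation}
Since $\log b$ is Lipschitz, there is a $c_o>0$ such that $b\le N^{-1/2}$ for $|u|\le c_o\log n$. Cover this range by adjacent blocks $J_k$ of length $N^{1/10}b$. Only $O(N^{1-c})$ cells lie outside the blocks. On $J_k$, the functions $p$ and $|\theta_*''|$ equal constants $p_k$ and $c_k$ up to factors $1+o(1)$, uniformly in $k$. For a fixed small $\delta>0$ let
\[
 \Psi_k^\pm:=\sup\bigl\{\Lambda_s(f):\ f=0\text{ outside }J_k,\ f''\ge-(1\pm\delta)\sqrt n\,c_k\bigr\}.
\]
If $f$ is a sum of functions admitted in the $\Psi_k^-$, then $f+g_*$ is convex and $|f|\le C\sqrt n$. So $\Psi_n(s)\ge\sum_k\Psi_k^--1$ on $\tilde E$, by \eqref{eq:interp}.

Conversely, let $\chi_k$ be a smooth cutoff function supported by $J_k$, with values in $[0,1]$, which equals $1$ except within distance $N^{1/20}b$ of the endpoints. On $\tilde E$, Lemma~\ref{lem:apriori} gives
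\[
 |2\chi_k'\tilde g_s'+\chi_k''\tilde g_s|\lesssim N^{-1/20}\sqrt n\,c_k .
\]
Hence $\chi_k\tilde g_s$ is admitted in $\Psi_k^+$. The moderate functions $\tilde g_s$ and $\sum_k\chi_k\tilde g_s$ differ only on $O(N^{1-c})$ cells and on the tails. Thus $\Psi_n(s)\le\sum_k\Psi_k^++o(N)$ on $\tilde E$.

For $f$ supported by $J_k$, both $\|f\|^2$ and $\Var\,Z(f)$ equal $(1+o(1))p_k\int f^2dx$, uniformly in $f$ and $k$, because $P(J_k)\to0$. The Sudakov--Fernique inequality states that, among Gaussian processes with the same mean function, larger increment variances yield a larger expected supremum (Adler and Taylor, 2007, Theorem~2.2.3). It bounds $\Ex\Psi_k^\pm$ from both sides by expressions \eqref{eq:scaling} with $\sigma=(1+o(1))s\sqrt{p_k}$ and $q=(1+o(1))p_k$. The argument of $\kappa(\cdot)$ is then of order $N^{1/10}$. So, uniformly in $k$,
\[
 \Ex\Psi_k^\pm=(1+o(1))(1\pm\delta)^{2/5}\kappa\,s^{8/5}N\int_{J_k}p^{1/5}|\theta_*''|^{2/5}\,dx .
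\]
Summing over $k$ and letting $\delta\to0$ proves \eqref{eq:value}.

The Gaussian Poincar\'e inequality gives $\Var\,\Psi_n(s)\le4s^2\Ex\|\tilde g_s\|^2\lesssim N$. Hence $\Psi_n(s)/N\to_p\kappa\mathcal Is^{8/5}$. The function $\Psi_n$ is convex, and $2Z(\tilde g)$ is a subgradient at $s=1$. Bounding it by difference quotients, we obtain
\[
 \frac{Z(\tilde g)}N\to_p\frac45\kappa\mathcal I,\qquad
 \frac{\Lambda(\tilde g)}N\to_p\kappa\mathcal I,\qquad
 \frac{\|\tilde g\|^2}N=\frac{2Z(\tilde g)-\Lambda(\tilde g)}N\to_p\frac35\kappa\mathcal I .
\]
By \eqref{eq:GS}, $\tilde M=Z(\tilde g)+o_p(N)$. The theorem now follows from Lemma~\ref{lem:stable} and Proposition~\ref{prop:knots}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:flat}]
Here $\tilde g=\Pi z$, where $\Pi$ is the projection onto the polyhedral cone of all functions in $\CC$ with mean zero. The point $\Pi z$ lies in the relative interior of a face of dimension $\tilde M+1$. It is classical that $S_n:=\|\tilde g\|^2$ is then conditionally $\chi^2_{\tilde M+1}$. Indeed, the event of selecting a given face depends on the component of $z$ in the span of that face only through its direction. Since $S_n=\Lambda(\tilde g)$, part (a) follows from Lemma~\ref{lem:stable} and Proposition~\ref{prop:knots}.

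Put $d_n:=\Ex S_n=\Ex\tilde M+1$ and $\sigma_n^2:=\Var\,\tilde M$. We have $S_n=Z(\tilde g)=-\int B\,\dot{\tilde g}\,du$. By \eqref{eq:conv} with $r=0$, this is at most $C\|\tilde g\|(\sum_jY_j^2)^{1/2}$. Here $Y_j$ runs through the maxima of $|O|$ on the cells and the integrals of $|O(u)|e^{-(|u|-R)/2}$ over the tails. Hence $d_n\le CR$.

For integers $j\in[R/2,R]$ let $v_j:=V_{t_j}/\|V_{t_j}\|$, with $t_j$ a grid point nearest to $j$. Then $\Var\,Z(v_j)\ge1/2$ and $0\le\la v_j,v_k\ra\le C(1+|j-k|)e^{-|j-k|/2}$. Evaluating $\Lambda$ at $c\sum_jZ(v_j)^+v_j$ with a small $c$ shows that $d_n\ge cR$.

Next, $\Var\,S_n=2d_n+\sigma_n^2$, and this is at most $4d_n$ by the Poincar\'e inequality. For a lower bound we use Gaussian interpolation, as do Goldstein et al.\ (2017). On $\tilde E$, the convex function $\tilde g$ lies above its tangent at $u=0$, so $\la\tilde g,v_j\ra\ge-o(1)$ by Lemma~\ref{lem:apriori}. Also $\la\tilde g,v_j\ra\ge Z(v_j)$. Thus $\la\Ex\tilde g,v_j\ra\ge c$, and summation over $j$ gives $y:=\|\Ex\tilde g\|^2\ge cR$. Let $z_t$ be a copy of $z$ with correlation $t\in[0,1]$. The quantity $\Ex\la\Pi z,\Pi z_t\ra$ is at least $y$, by the Hermite expansion. It is also at least $\Ex\la\Pi z,z_t\ra=td_n$, because $z_t-\Pi z_t$ lies in the polar cone. Therefore
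\[
 \Var\,S_n=4\int_0^1\Ex\la\Pi z,\Pi z_t\ra\,dt\ \ge\ 4\int_0^1\max(y,td_n)\,dt=2d_n+2y^2/d_n ,
\]
so $\sigma_n^2\ge cR$.

Theorem~1.1 of Goldstein et al.\ (2017) states that the standardized face dimension of a projected standard Gaussian vector is asymptotically standard normal, provided that $d_n\to\infty$ and $\liminf\sigma_n^2/d_n>0$. In particular, $\tilde M/d_n\to_p1$. Conditionally on $\tilde M$, the variable $(S_n-\tilde M-1)/\sqrt{2(\tilde M+1)}$ is then asymptotically standard normal as well. The errors in (a) are $o_p(\sqrt{\log n})$, so (b) follows.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Adler, R.J. and Taylor, J.E. (2007). \emph{Random Fields and Geometry}. Springer, New York.

Balabdaoui, F., Rufibach, K. and Wellner, J.A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} 37, 1299--1331.

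Bellec, P.C. (2021). Adaptive confidence sets in shape restricted regression. \emph{Bernoulli} 27. arXiv:1601.05766.

Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

Doss, C.R. and Wellner, J.A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} 44, 954--981.

D\"umbgen, L., M\"osching, A. and Str\"ahl, C. (2021). Active set algorithms for estimating shape-constrained density ratios. \emph{Comput. Statist. Data Anal.} 163. arXiv:1808.09340.

D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \emph{Bernoulli} 15, 40--68.

D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.

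Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27, 1--47. arXiv:1411.6265.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electron. J. Probab.} 16.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11, 328--345.

Kim, A.K.H., Guntuboyina, A. and Samworth, R.J. (2018). Adaptation in log-concave density estimation. \emph{Ann. Statist.} 46, 2279--2306.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.

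Mulmuley, K., Vazirani, U.V. and Vazirani, V.V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 105--113.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2, 195--223.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Susko, E. (2013). Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. \emph{Biometrika} 100, 1019--1023.

\endgroup

\appendix
\section{Technical details}

\subsection{Dependence on the observations}

Here $n$ is fixed, and constants may depend on $n$ and on a compact set of samples. We show that $\hat Q$ is continuous in total variation at samples with at least two distinct values, and that the parameters in \eqref{eq:param} are locally Lipschitz at samples without ties. In the interior of the support, $\hat G(y)$ is a continuously differentiable function of $y$ and these parameters. This justifies the chain rule in \eqref{eq:Stein}.

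\paragraph{Setting 1.}
The log-concave projection of non-degenerate distributions is continuous from the $L^1$-Wasserstein distance to total variation (D\"umbgen et al., 2011, Theorem~2.15). In the absence of ties, $L$ is a smooth function of $(\alpha,\beta,x_1,\ldots,x_n)$ with negative definite Hessian in $(\alpha,\beta)$. The feasible set $\{\beta\ge0\}$ is convex and does not depend on the sample. Hence the maximizer is locally Lipschitz.

\paragraph{Setting 2.}
Convexity gives $e^{-\hat\theta(y)}\ge\min\{P_o((-\infty,y]),P_o([y,\infty))\}$, and $\sum_i\hat\theta(x_i)\ge0$. So $|\hat\theta|$ is bounded on compact intervals, uniformly in the sample. If an observation has distance $t$ from a knot, then at distance $2t$ on the same side, the left side of \eqref{eq:kkt} is at least $t/n-Ct^2$. Hence all knots have distance at least some $c_o>0$ from all observations.

Consider two samples whose coordinates differ by at most $\delta\le c_o/3$, with estimators $\theta_1,\theta_2$ and empirical distributions $\hat P_1,\hat P_2$. Adding the optimality conditions gives
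\[
 \int(\theta_1-\theta_2)(e^{\theta_1}-e^{\theta_2})\,dP_o\le\int(\theta_1-\theta_2)\,d(\hat P_1-\hat P_2).
\]
Let $y$ be the $L^2$-norm of $\theta_1-\theta_2$ on a large compact interval. The left side is at least $cy^2$, and at least the squared Hellinger distance of the two fits. The right side is at most $C\delta y$, because $\theta_1-\theta_2$ is affine within distance $c_o/2$ of each observation. So both $y$ and the Hellinger distance are $O(\delta)$. As $\hat q$ is locally bounded from above and below, the quantiles $\tau_k$ are Lipschitz and uniformly separated. The bound on $y$ then shows that $\alpha$ and $\beta$ are Lipschitz too.

\subsection{The statistic $\Delta$}

Write $U_{(k)}=\Sigma_k/\Sigma_{n+1}$ with partial sums $\Sigma_k$ of standard exponential variables. Chernoff's bound gives $\Pr(\sqrt k\,|\log(\Sigma_k/k)|>t)\le Ce^{-ct}$. By Doob's maximal inequality, the same bound holds for the maximum over a dyadic block of indices $k$. Hence $\Pr(\Delta>\lambda)$ is at most $C(\log n)e^{-c\lambda}$ in the flat case and $Cn^2e^{-c\lambda}$ in the curved case. Both bounds decrease faster than any power of $N$.

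On $E_o$, let $J$ be an interval, or a half-line in the flat case, containing $k$ observations. If $k\ge\lambda^2$, then $P(J)=(k/n)\exp(O(\lambda/\sqrt k))$. If $k<\lambda^2$, enlarging $J$ shows that $P(J)\le C\lambda^2/n$. Thus
\[
 |\hat P(J)-P(J)|\le C\bigl(\lambda\sqrt{P(J)/n}+\lambda^2/n\bigr).
\]
Moreover, $\min(U_{(1)},1-U_{(n)})\ge e^{-2\lambda}/(n+1)$, and $|A(u)|\le\sqrt n\,e^{-|u|}$ beyond the range of the data. These facts imply \eqref{eq:N1}, \eqref{eq:N2} and the statements preceding them.

\end{document}
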